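# The Pareto front computed by the accelerated proximal gradient algorithm for multiobjective optimization need not converge faster than $O(1/k^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the extrapolation term $\frac{k-1}{k+\alpha-1}$, $\alpha>3$, each run of the multiobjective accelerated proximal gradient algorithm has merit value $o(1/k^2)$. A Pareto front is computed from many starting points, so we study the largest merit value $W_k$ over all starting points in a compact level set. For one objective $W_k=o(1/k^2)$, but this fails for a fixed $C^\infty$ convex problem with two objectives and two variables. In general we prove $\limsup k^2W_k\le\frac{\alpha+1}{2}\ell\delta^2$, where $1/\ell$ is the stepsize and $\delta$ is the largest distance from a weakly Pareto optimal point to a point that is at least as good in every objective. The example attains this bound. For two objectives we characterize the problems with $W_k=o(1/k^2)$ by a condition on the merit function that involves neither $\alpha$ nor $\ell$. The condition is sufficient for any number of objectives.

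## 1 Introduction

Consider the multiobjective problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(F_1,\dots,F_m)^T,\quad F_i=f_i+g_i. \tag{1}$$
Each $f_i:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, and each $g_i:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex.

Descent methods for (1), such as the steepest descent method [7] and the proximal gradient method [12], return one solution per run. To approximate the Pareto front, one runs them from many starting points. The error at a point is measured by the merit function $u_0$ of [13], which is the distance from its objective vector to the front (see Sect. 2).

For $m=1$, FISTA [3] has the rate $O(1/k^2)$. Chambolle and Dossal [4] proved convergence of the iterates for the extrapolation term $\frac{k-1}{k+\alpha-1}$ with $\alpha>3$, and Attouch and Peypouquet [1] improved the rate to $o(1/k^2)$. Y. Yang et al. [18] showed that this little-$o$ cannot be replaced by any explicit better rate valid for all objectives.

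For general $m$, Tanabe et al. [14, 15] proved $u_0(x^k)=O(1/k^2)$. Zhang and Yang [20] stated the rate $o(1/k^2)$ for $\alpha>3$, and illustrated it with fronts computed from 100 random starting points. Huang [8] proved this rate for more general momentum rules, by an argument that accounts for the sign of the comparison gaps and for the supremum in $u_0$. Wu, Wang and Hu [17] obtained the same rate for a regularized Newton method.

These little-$o$ results concern a single run. We ask whether **the computed front** converges faster than $O(1/k^2)$. That is, for a fixed problem and a compact level set $\Omega$, is
$$W_k:=\sup_{x^0\in\Omega}u_0(x^k)$$
of order $o(1/k^2)$? The best estimate we know follows from [15, Lemma 10] or [8, Theorem 5.1]. For the stepsize $1/\ell$ it reads
$$\limsup_{k\to\infty}k^2W_k\le(\alpha-1)\,\ell\,(\operatorname{diam}\Omega)^2 .$$

The answer is no in general. Our results are the following.

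- The factor $\alpha-1$ can be lowered to $\frac{\alpha+1}2$, and $\operatorname{diam}\Omega$ can be replaced by a number $\delta$ that measures only the nonuniqueness of solutions (Theorem 1).
- There is a smooth unconstrained problem with $m=n=2$ for which $k^2W_k\to\frac{\alpha+1}2\ell\delta^2>0$ for all $\alpha>3$ and $\ell\ge L$ (Theorem 4). Thus the new bound is sharp.
- For $m=2$, $W_k=o(1/k^2)$ if and only if $u_0$ is asymptotically equal to its local version near the solution set. This condition is sufficient for every $m$ (Theorem 2).
- The condition holds if $m=1$ or $n=1$, if the $f_i$ are analytic and the $g_i$ are polyhedral, and after almost every linear perturbation (Theorem 3).

The obstruction is specific to several objectives. The algorithm can preserve the trade-off between the objectives exactly, and then one biobjective problem contains a whole family of scalar problems, indexed by the starting point.

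Sect. 2 fixes the notation, and Sect. 3 gives the algorithm and its basic estimates. Sect. 4 proves the upper bound and the characterization. Sect. 5 gives classes of problems with a uniform little-$o$ rate, Sect. 6 contains the example, and Sect. 7 concludes.

## 2 Preliminary Results

Vector inequalities are componentwise, $\mathbf 1=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean norm. A point $x\in\operatorname{dom}F$ is weakly Pareto optimal if no $z$ satisfies $F(z)<F(x)$. The set of these points is $X^*$. The following assumption is in force throughout.

**Assumption 1.** For a given $\xi\in\mathbb R^m$, the set $\Omega=\{x: F(x)\le\xi\}$ is nonempty and compact, and the restriction of $F$ to $\Omega$ is continuous.

Continuity is automatic if each $g_i$ is a finite convex function plus the indicator of a closed convex set. Put $D=\operatorname{diam}\Omega$ and
$$\sigma(x,z)=\min_i\,[F_i(x)-F_i(z)],\qquad u_0(x)=\sup_z\sigma(x,z).$$
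Then $u_0\ge0$, with equality exactly on $X^*$ [13].

The point $F(x)-t\mathbf 1$ is interior to $F(\operatorname{dom}F)+\mathbb R^m_+$ if and only if $t<u_0(x)$. Hence $u_0(x)$ is the distance, in the maximum norm, from $F(x)$ to the boundary of this set, which we call the front. So $W_k$ is the largest distance to the front after $k$ iterations.

If $x\in\Omega$ and $\sigma(x,z)\ge0$, then $z\in\Omega$. Therefore $u_0$ is continuous on $\Omega$, and its supremum is attained in $\Omega$. We call a maximizer a *best comparison point* for $x$.

A point $x\in X^*$ is *tied* if $F(z)\le F(x)$ for some $z\ne x$. Define
$$\delta=\max\{\|x-z\|:\ x\in X^*\cap\Omega,\ F(z)\le F(x)\}\le D .$$
For instance, $\delta=0$ if all the objectives are strictly convex.

Finally, for $\rho>0$ define the local merit function
$$u^\rho(x)=\max_{\|z-x\|\le\rho}\sigma(x,z),$$
and consider the following condition.

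**(Loc)** For every $\rho>0$ and every sequence $x_j\in\Omega$ with $0<u_0(x_j)\to0$, we have $u^\rho(x_j)/u_0(x_j)\to1$.

It says that, close to the front, almost all of the possible common decrease of the objectives can be obtained by a short move.

## 3 The fast proximal gradient algorithm and its basic estimates

Let $\ell\ge L$, $\ell>0$ and $\alpha>3$. For $x\in\operatorname{dom}F$ and $y\in\mathbb R^n$, let $p_\ell(x,y)$ be the minimizer of
$$\phi_\ell(z;x,y)=\max_i\{\langle\nabla f_i(y),z-y\rangle+g_i(z)+f_i(y)-F_i(x)\}+\frac\ell2\|z-y\|^2 .$$
We study the algorithm of [20] without its stopping test.

> **Algorithm 1.** Choose $x^0=y^1\in\Omega$. For $k=1,2,\dots$ set
> $$x^k=p_\ell(x^{k-1},y^k),\qquad y^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\qquad \beta_k=\frac{k-1}{k+\alpha-1}.$$

Dividing the objectives and $\ell$ by the same number does not change the iterates. **In the lemmas and proofs of Sects. 3 and 4 we take $\ell=1$.**

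Put $x^{-1}=x^0$, $\beta_0=0$ and $v^k=x^k-x^{k-1}$. For $z\in\Omega$ write
$$e_k=\sigma(x^k,z)+\tfrac12\|v^k\|^2,\qquad d_k=\tfrac12\|x^k-z\|^2-\tfrac12\|x^{k-1}-z\|^2 .$$
The next lemma is known ([14, Lemma 5.1], [8, Theorem 4.1]). We include its short proof.

**Lemma 1.** For all $k\ge0$,
$$F(x^{k+1})+\tfrac12\|v^{k+1}\|^2\mathbf 1\le F(x^k)+\tfrac12\beta_k^2\|v^k\|^2\mathbf 1, \tag{2}$$
$$e_k-e_{k+1}\ge\tfrac12(1-\beta_k^2)\|v^k\|^2, \tag{3}$$
$$e_{k+1}+d_{k+1}-\beta_kd_k\le\|v^k\|^2+\tfrac12\|v^{k+1}\|^2. \tag{4}$$
Moreover $F(x^k)\le F(x^0)$, $x^k\in\Omega$ and $\|v^k\|^2\le2u_0(x^0)$.

*Proof.* Use the strong convexity of $\phi_1(\cdot;x^k,y^{k+1})$, the descent lemma at $x^{k+1}$, and the convexity of the $f_i$ at $z$. This gives
$$\max_i[F_i(x^{k+1})-F_i(x^k)]+\sigma(x^k,z)\le\tfrac12\|y^{k+1}-z\|^2-\tfrac12\|x^{k+1}-z\|^2$$
for every $z\in\operatorname{dom}F$. The choice $z=x^k$ gives (2), which implies (3). For general $z$, the left side is at least $\sigma(x^{k+1},z)$ and the right side equals $\beta_kd_k-d_{k+1}+\frac12\beta_k(1+\beta_k)\|v^k\|^2$. This gives (4). Iterating (2) yields $F(x^k)+\frac12\|v^k\|^2\mathbf 1\le F(x^0)$, and the last assertions follow. ∎

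We now sum these inequalities with arbitrary weights. The bounds in part (ii) below go back to [15].

**Lemma 2.**

(i) Let $0=A_0\le A_1\le\dots\le A_K$, and put
$$a_k=A_{k+1}-A_k,\qquad b_k=a_{k-1}-\beta_ka_k,\qquad c_k=(1-\beta_k^2)A_k-2a_k-a_{k-1}.$$
Then for every $z\in\Omega$,
$$A_Ke_K+a_{K-1}\langle x^{K-1}-z,v^K\rangle+\sum_{k=1}^{K-1}\Big(b_kd_k+\frac{c_k}2\|v^k\|^2\Big)\le0. \tag{5}$$

(ii) There is $C=C(\alpha,D)$ such that every run satisfies
$$\sup_{k\ge1}k^2\Big(u_0(x^k)+\tfrac12\|v^k\|^2\Big)\le C,\qquad\sum_{k\ge1}k\|v^k\|^2\le C .$$

*Proof.* (i) Multiply (4) by $a_k$ and sum over $0\le k<K$. Use
$$\sum_{k=0}^{K-1}a_ke_{k+1}=A_Ke_K+\sum_{k=1}^{K-1}A_k(e_k-e_{k+1}),$$
then (3), and finally $d_K-\frac12\|v^K\|^2=\langle x^{K-1}-z,v^K\rangle$.

(ii) Take $a_k=k+\alpha-1$, and let $z$ be a best comparison point for $x^K$. Then $A_k=k(k+2\alpha-3)/2$, $b_k=\alpha-1$ and $c_k=(\alpha-3)k+O(1)$.

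The sum of the terms $b_kd_k$ telescopes and is at least $-(\alpha-1)D^2/2$. The second term of (5) is at least $-\frac14A_K\|v^K\|^2-a_{K-1}^2D^2/A_K$, and $a_{K-1}^2/A_K$ is bounded. Finally, $c_k\ge(\alpha-3)k/2$ except for finitely many $k$, for which we use $\|v^k\|\le D$. Both bounds now follow from (5). ∎

## 4 The uniform convergence rate analysis of Algorithm 1

The worst starting point depends on $k$, so we work with a sequence of runs and rescale time. Let $(x_j^k)_{k\ge0}$, $j=1,2,\dots$, be runs of Algorithm 1, and let $N_j\to\infty$ be integers. Let $X_j$ be the piecewise affine curve with $X_j(k/N_j)=x_j^k$. For $t>0$ put
$$E_j(t)=N_j^2\Big(u_0(x_j^k)+\tfrac12\|v_j^k\|^2\Big),\qquad k=\lceil N_jt\rceil .$$
By (3), $E_j$ is nonincreasing. By Lemma 2(ii),
$$\tfrac12\|X_j'(t)\|^2\le E_j(t)\le C/t^2,\qquad \int_0^\infty t\|X_j'\|^2dt\le C.$$

By the theorems of Arzelà–Ascoli, Helly and Banach–Alaoglu, we may pass to a subsequence such that, on every compact interval of $(0,\infty)$,

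- $X_j\to X$ uniformly and $E_j\to E$ pointwise;
- $X_j'\to X'$ and $\|X_j'\|^2\to\mu$ weakly-$*$ in $L^\infty$.

The limits satisfy
$$X(t)\in X^*\cap\Omega,\qquad \mu\ge\|X'\|^2\ \text{a.e.},\qquad I:=\int_0^\infty t\mu(t)\,dt\le C. \tag{6}$$

The curve $X$ lies in the solution set, but it need not be constant. The inequalities below take the place of the differential equation of Su, Boyd and Candès [11].

**Lemma 3.** Let $T>0$ and $K_j=\lceil N_jT\rceil$.

(i) We have $E(T)\ge\alpha\int_T^\infty\mu(t)\,t^{-1}dt$.

(ii) Suppose that, along a subsequence, points $z_j\in\Omega$ and finite numbers $\gamma,\nu$ satisfy
$$z_j\to z,\qquad N_j^2\sigma(x_j^{K_j},z_j)\to\gamma,\qquad N_j\|v_j^{K_j}\|\to\nu .$$
Then $F(z)\le F(X(t))$ for $0<t\le T$. Moreover, let $A\in C^2[0,T]$ be nondecreasing with $A(0)=A'(0)=0$, and put
$$Y=X-z,\qquad b=\frac\alpha tA'-A'',\qquad c=\frac{2\alpha}tA-3A' .$$
Then
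$$A(T)\Big(\gamma+\frac{\nu^2}2\Big)-A'(T)\,\nu\,\|Y(T)\|+\limsup_{\theta\downarrow0}\int_\theta^T\Big(b\langle Y,Y'\rangle+\frac c2\mu\Big)dt\le0. \tag{7}$$

*Proof.* We omit the index $j$ from $N_j$, $K_j$ and the iterates. On $J_k=[(k-1)/N,k/N]$ we have
$$N\|v^k\|^2=\int_{J_k}\|X_j'\|^2dt,\qquad d_k=\int_{J_k}\langle X_j-z_j,X_j'\rangle\,dt, \tag{8}$$
where $d_k$, like $e_k$, is now formed with $z_j$. For $k=\lceil Nt\rceil$ we also have $N(1-\beta_k)\to\alpha/t$, locally uniformly in $t>0$.

(i) Maximizing over $z$ shows that (3) also holds with $u_0(x^k)+\frac12\|v^k\|^2$ in place of $e_k$. Sum it over $K\le k\le NT'$, multiply by $N^2$ and use (8). Let $j\to\infty$ and then $T'\to\infty$.

(ii) For $t\le T$ we have $e_{\lceil Nt\rceil}\ge e_K$ and $e_K\to0$. By continuity, $\sigma(X(t),z)\ge0$, which is the first assertion.

Assume first that $A$ vanishes near $0$, and use (5) with $A_k=N^2A(kT/K)$. For $k=\lceil Nt\rceil<K$, uniformly in $t$,
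$$a_k/N\to A'(t),\qquad b_k\to b(t),\qquad c_k/N\to c(t).$$
These coefficients vanish when $t$ is in a fixed neighbourhood of $0$. By (8), the sum in (5) converges to the integral in (7). The first term of (5) converges to $A(T)(\gamma+\nu^2/2)$. The second has lower limit at least $-A'(T)\nu\|Y(T)\|$. This proves (7) for such $A$.

For general $A$, apply this case to $\chi(t/\theta)A(t)$. Here $\chi$ is smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. On $[\theta/2,\theta]$, the corresponding functions $b$ and $c/t$ are bounded independently of $\theta$. By (6) and the Cauchy–Schwarz inequality, this interval contributes $O(D\sqrt{I_\theta}+I_\theta)$, where $I_\theta=\int_{\theta/2}^\theta t\mu\,dt$. Since $I_\theta\to0$, (7) follows. ∎

**Theorem 1.** For $\alpha>3$ and $\ell\ge L$,
$$\limsup_{k\to\infty}k^2W_k\le\frac{\alpha+1}2\,\ell\,\delta^2 .$$

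*Proof.* Let $\gamma$ be the upper limit, which is finite by Lemma 2. Choose runs and integers $N_j\to\infty$ with $N_j^2u_0(x_j^{N_j})\to\gamma$, and let $z_j$ be a best comparison point for $x_j^{N_j}$. Along a subsequence, Lemma 3(ii) applies with $T=1$. Since $X(t)\in X^*\cap\Omega$ and $F(z)\le F(X(t))$,
$$\|Y(t)\|\le\delta\qquad(0<t\le1). \tag{9}$$

We use the weight
$$A(t)=\frac{P(t)}{2-t^2},\qquad P(t)=t^2-\frac2{\alpha+1}t^{\alpha+1}.$$
It is nondecreasing on $[0,1]$, and $\bar A:=A(1)=\frac{\alpha-1}{\alpha+1}$. Since $P'(1)=0$, we have $A'(1)=2\bar A$.

First we check that $c\ge0$. Put $y=1-t^{\alpha-1}$. Bernoulli's inequality gives $y\le\frac{\alpha-1}2(1-t^2)$, so
$$\frac{tA'}A=\frac{2(\alpha+1)y}{\alpha-1+2y}+\frac{2t^2}{2-t^2}\le\frac{(\alpha+1)(1-t^2)+2t^2}{2-t^2}\le\frac{\alpha+1}2\le\frac{2\alpha}3 .$$
Thus $c\ge0$.

Next we complete a square in the integrand. The identity $\frac\alpha tP'-P''=2(\alpha-1)$ reads
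$$(2-t^2)b+4tA'-2(\alpha-1)A=2(\alpha-1). \tag{10}$$
Differentiating it gives
$$(2-t^2)b'=(4\alpha-6)A'-6tA''=2(tc)' .$$
Hence $\kappa=2t/(2-t^2)$ and $q=b-\kappa c$ satisfy $q'=-\kappa^2c$. Using $\mu\ge\|Y'\|^2$ and $c\ge0$, we obtain
$$b\langle Y,Y'\rangle+\frac c2\mu\ \ge\ \frac c2\|Y'+\kappa Y\|^2+\Big(\frac q2\|Y\|^2\Big)'\ \ge\ \Big(\frac q2\|Y\|^2\Big)'. \tag{11}$$

By (10), $q(0+)=\alpha-1$ and $b(1)=(4\alpha-8)\bar A$. Also $c(1)=(2\alpha-6)\bar A$, so $q(1)=4\bar A$. Inserting (9) and (11) into (7) gives
$$\bar A\Big[\gamma+\tfrac12\big(\nu-2\|Y(1)\|\big)^2\Big]\le\frac{\alpha-1}2\,\delta^2 .$$
Therefore $\gamma\le\frac{\alpha+1}2\delta^2$. ∎

**Remark 1.** As $\alpha\to\infty$, the weight $A$ tends to $\tau/(2-\tau)$ with $\tau=t^2$. This is the continuous form of the multipliers in the tight analysis of gradient descent by Drori and Teboulle [5].

Theorem 1 gives $W_k=o(1/k^2)$ when there are no tied points. The next theorem allows tied points.

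**Theorem 2.** Let $\alpha>3$ and $\ell\ge L$.

(i) If (Loc) holds, then $W_k=o(1/k^2)$ and $\sup_{x^0\in\Omega}\|x^k-x^{k-1}\|=o(1/k)$.

(ii) If $m=2$ and $W_k=o(1/k^2)$, then (Loc) holds. The same is true for $m\ge3$, provided that no tied point of $\Omega$ remains weakly Pareto optimal on $\operatorname{dom}F$ after one objective is deleted.

*Proof.* (i) It suffices to show that $E(1)=0$ for every limit constructed above.

Fix $T>0$. By (Loc) and a diagonal argument in $\rho$, there are $z_j\in\Omega$ with
$$\|z_j-x_j^{K_j}\|\to0,\qquad \sigma(x_j^{K_j},z_j)=(1-o(1))\,u_0(x_j^{K_j}).$$
Along a subsequence, Lemma 3(ii) applies with $Y(T)=0$ and $\gamma+\nu^2/2=E(T)$. Take $A=t^{\alpha+1}$, for which $b=0$ and $c=-(\alpha+3)t^\alpha$. Together with Lemma 3(i), this gives
$$\alpha\int_T^\infty\frac{\mu}t\,dt\ \le\ E(T)\ \le\ \frac{\alpha+3}{2T^{\alpha+1}}\int_0^Tt^\alpha\mu\,dt\qquad\text{for all }T>0. \tag{12}$$
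Multiply by $T$ and integrate over $(0,\infty)$. By Tonelli's theorem,
$$\frac\alpha2\,I\le\frac{\alpha+3}{2(\alpha-1)}\,I .$$
Since $I<\infty$ and $\alpha(\alpha-1)-(\alpha+3)=(\alpha-3)(\alpha+1)>0$, we get $I=0$. Then $E\equiv0$ by (12).

(ii) Suppose that $W_k=o(1/k^2)$ and that (Loc) fails. We pass to subsequences without further mention. There are $\rho>0$, $\eta\in(0,1]$ and $x_j\in\Omega$ with
$$0<\epsilon_j:=u_0(x_j)\to0,\qquad u^\rho(x_j)/\epsilon_j\to1-\eta,\qquad x_j\to\bar x\in X^* .$$
Let $z_j$ be a best comparison point for $x_j$. Then $\|z_j-x_j\|>\rho$ for large $j$, so $\bar x$ is tied.

Define, with the dependence of $G$ on $j$ suppressed,
$$B_j=\{w\in\Omega:\|w-x_j\|\le\rho\},\qquad G(w)=\mathbf 1+\frac{F(w)-F(x_j)}{\epsilon_j}.$$
Then $G(x_j)=\mathbf 1$ and $G(z_j)\le0$, and
$$\min_{w\in B_j}\max_iG_i(w)\to\eta,\qquad u_0(w)\ge\epsilon_j\min_iG_i(w)\quad(w\in\Omega). \tag{13}$$

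*Step 1. If $w_j\in B_j$ and $\min_iG_i(w_j)\le1$, then there are $w_j'\in B_j$ and $0\le\tau_j\to0$ with*
$$G(w_j')\le(1-\tau_j)G(w_j)+\tau_j\mathbf 1,\qquad\min_iG_i(w_j')\le o(1).$$

We first find $p_j$ with $F(p_j)\le F(w_j)$, $\|p_j-w_j\|\to0$ and $\min_iG_i(p_j)\le o(1)$.

If $u_0(w_j)/\epsilon_j\to\infty$, move from $w_j$ towards its best comparison point by the fraction $\epsilon_j/u_0(w_j)$. By convexity, every $G_i$ decreases by at least $1$.

Otherwise we may assume $u_0(w_j)=O(\epsilon_j)$. For each fixed $s>0$ we have $W_{\lceil s/\sqrt{\epsilon_j}\rceil}=o(\epsilon_j)$. So there are integers $k_j$ with $k_j\sqrt{\epsilon_j}\to0$ and $W_{k_j}=o(\epsilon_j)$. Let $p_j$ be the $k_j$-th iterate of the run started at $w_j$. Lemma 1 gives $F(p_j)\le F(w_j)$ and $\|p_j-w_j\|\le k_j\sqrt{2u_0(w_j)}\to0$. By (13), $\min_iG_i(p_j)\le o(1)$.

In both cases, take $\tau_j=\|p_j-w_j\|/\rho$ and $w_j'=(1-\tau_j)p_j+\tau_jx_j$. Then $\|w_j'-x_j\|\le(1-\tau_j^2)\rho$, and Step 1 follows by convexity.

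*Step 2.* Apply Step 1 to minimizers of $\max_iG_i$ on $B_j$. After renumbering the objectives, we obtain $\hat w_j\in B_j$ with $G_1(\hat w_j)\le o(1)$ and $G_i(\hat w_j)\le\eta+o(1)$ for all $i$.

It follows that no subsequence admits points $w_j\in\operatorname{dom}F$ with
$$\|w_j-x_j\|\le\rho,\qquad\sup_jG_1(w_j)<\infty,\qquad G_i(w_j)\le\eta/2\quad(i\ge2). \tag{14}$$
Indeed, for a small fixed $\tau>0$, the point $(1-\tau)\hat w_j+\tau w_j$ would satisfy $\max_iG_i\le\eta-\tau\eta/2+o(1)<1$. It would therefore lie in $B_j$ and contradict (13).

*Step 3.* Suppose that some $\hat z\in\operatorname{dom}F$ satisfies $F_i(\hat z)<F_i(\bar x)$ for all $i\ge2$. For fixed $M>0$ and large $j$, the points $w_j=x_j+M\epsilon_j(\hat z-x_j)$ satisfy
$$G(w_j)\le\mathbf 1+M\big(F(\hat z)-F(x_j)\big).$$
For large $M$ they satisfy (14), which is impossible. Hence the tied point $\bar x$ is weakly Pareto optimal for $(F_2,\dots,F_m)$ on $\operatorname{dom}F$. For $m\ge3$ this contradicts the hypothesis.

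*Step 4.* Let $m=2$. By Step 3, $\bar x$ minimizes $F_2$ on $\operatorname{dom}F$, so $G_2(\bar x)\le G_2(z_j)\le0$. Consider
$$\psi_j(y)=\min\{G_2(w):\ w\in B_j,\ G_1(w)\le y\}.$$
This function is finite and convex on $[1,\infty)$, hence continuous on $[2,\infty)$.

For large $j$ we have $\bar x\in B_j$, so $\psi_j(y)\le0$ for large $y$. We also have $\psi_j(2)>\eta/2$ by Step 2. Thus $\psi_j(y_j)=\eta/2$ for some $y_j>2$.

Apply Step 1 to the corresponding minimizers. The resulting $w_j'\in B_j$ satisfy $G_1(w_j')\le y_j$, and hence $\eta/2\le G_2(w_j')\le\eta/2+o(1)$. Since $\min_iG_i(w_j')\le o(1)$, it follows that $G_1(w_j')\le o(1)$. This contradicts (13). ∎

In particular, for two objectives the rate $W_k=o(1/k^2)$ holds either for all $\alpha>3$ and $\ell\ge L$, or for none of them.

## 5 Stability

We now give classes of problems for which the little-$o$ rate is uniform in the starting point. For linear perturbations we use Zalgaller's extension [19] of a theorem of Ewald, Larman and Rogers [6]; see also [10, Sect. 2.3].

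**Lemma 4** ([19]). Let $\mathcal K\subset\mathbb R^d$ be nonempty, compact and convex, and let $1\le n<d$. For almost every $n$-dimensional linear subspace $V$, each translate of $V$ that lies in a supporting hyperplane of $\mathcal K$ meets $\mathcal K$ in at most one point.

**Theorem 3.** Condition (Loc), and hence $W_k=o(1/k^2)$, holds in each of the following cases:

(i) $\delta=0$, or $m=1$, or $n=1$;

(ii) every $f_i$ is real analytic and every $g_i$ is polyhedral;

(iii) $F(x)$ is replaced by $F(x)+Qx$, where $Q$ lies outside a Lebesgue null subset of $\mathbb R^{m\times n}$ that depends only on $F$, and $\Omega$ is any level set of the new problem satisfying Assumption 1.

Case (ii) includes least squares and logistic losses of any rank, with $\ell_1$ penalties and linear constraints. Its proof is the classical argument for lower semicontinuity of analytic convex inequality systems; see [2].

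*Proof.* Fix $\rho>0$. Let $x_j\in\Omega$ with $0<\epsilon_j=u_0(x_j)\to0$, and let $z_j$ be best comparison points. We may assume $x_j\to\bar x$ and $z_j\to\bar z$, so that $F(\bar z)\le F(\bar x)$. It suffices to solve
$$F(w_j)\le F(x_j)-\epsilon_j\mathbf 1 \tag{15}$$
with $\|w_j-x_j\|\le\rho$ for large $j$.

If $\bar z=\bar x$, take $w_j=z_j$. This settles the case $\delta=0$. Otherwise put $d=\bar x-\bar z$ and $w=\bar z+td$, where $t\in(0,1)$ and $(1-t)\|d\|<\rho$.

(i) Take $w_j=w$. If $F_i(w)<F_i(\bar x)$, the $i$-th inequality of (15) holds for large $j$. Otherwise $F_i$ is constant on $[\bar z,\bar x]$. For $m=1$ or $n=1$, this constant is the minimum of $F_i$. Hence $F_i(w)\le F_i(z_j)\le F_i(x_j)-\epsilon_j$.

(ii) Here (15) is a finite system $h_l(w_j)\le\pi_{l,j}$, with fixed analytic convex functions $h_l$ and right sides $\pi_{l,j}\to\pi_l$. The point $z_j$ solves it, and $\bar x$ and $\bar z$ solve the limit system.

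Take $w_j=z_j+td$. If $h_l(w)<\pi_l$, the $l$-th inequality holds for large $j$. Otherwise $h_l$ is constant on $[\bar z,\bar x]$, and by analyticity on the whole line through these points. A finite convex function that is constant on a line is constant on each parallel line [9, Sect. 8]. Thus $h_l(w_j)=h_l(z_j)\le\pi_{l,j}$.

(iii) For large integers $R$, consider the compact convex sets
$$\mathcal K_R=\{(w,y):\ \|w\|\le R,\ F(w)\le y\le R\mathbf 1\}\subset\mathbb R^{n+m}.$$
Suppose that the perturbed problem has a tied point $x$, so that $F(z)+Qz\le p:=F(x)+Qx$ for some $z\ne x$. By separation, there is $\lambda\ge0$, $\lambda\ne0$, with $\langle\lambda,F(w)+Qw-p\rangle\ge0$ on $\operatorname{dom}F$.

For large $R$, the hyperplane $\langle\lambda,y+Qw-p\rangle=0$ supports $\mathcal K_R$. It contains the flat $\{(w,p-Qw):w\in\mathbb R^n\}$, which meets $\mathcal K_R$ at both $w=x$ and $w=z$. So the graph of $-Q$ is an exceptional subspace in Lemma 4 for some $R$.

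The map from $Q$ to this graph is a smooth chart of the Grassmannian. Hence such $Q$ form a null set, and $\delta=0$ for every other $Q$. ∎

## 6 A test problem attaining the bound

Write $x=(s,r)\in\mathbb R^2$, and choose three $C^\infty$ functions:

- $\zeta(s)=e^{-1/s^2}$, with $\zeta(0)=0$;
- $h$ of compact support, with $h(r)=r$ on $[-1,2]$;
- $\omega\ge0$ convex, vanishing exactly on $[0,1]$, with $\omega''=2$ outside $(-1,2)$.

For a constant $0<\eta\le\frac14$ define
$$\varphi(s,r)=s^2+\omega(r)+\eta\big[\zeta(s)^3h(r)+\zeta(s)^4h(r)^2\big],$$
$$f_1=\varphi+2s,\qquad f_2=\varphi-2s,\qquad g_1=g_2=0. \tag{16}$$
The set $\Omega=\{F\le(2,2)^T\}$ is compact and contains the segment $\Gamma=[-\frac12,\frac12]\times\{1\}$.

**Theorem 4.** Fix $\eta$ sufficiently small. Then $f_1$ and $f_2$ are convex with Lipschitz gradients, and $\delta=1$. For every $\alpha>3$ and $\ell\ge L$:

(i) $\lim_{k\to\infty}k^2W_k=\frac{\alpha+1}2\,\ell$, and the limit is the same if the starting points are restricted to $\Gamma$.

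(ii) There is $c_0>0$ such that, for all large $k$, a uniformly random $x^0\in\Gamma$ gives $u_0(x^k)\ge\frac{(\alpha+1)\ell}{3k^2}$ with probability at least $c_0(\log k)^{-3/2}$.

*Proof. Convexity.* The bracket in $\varphi$ has bounded first and second derivatives. So $\nabla\varphi$ is Lipschitz, and $|\varphi_s-2s|\le1$ for small $\eta$.

We show that $\varphi-s^2/2$ is convex for small $\eta$. For $r\notin[-1,2]$, its Hessian is $\operatorname{diag}(1,2)+O(\eta)$. For $r\in[-1,2]$,
$$\varphi_{ss}-1\ge\tfrac12,\qquad\varphi_{rr}\ge2\eta\zeta^4,\qquad|\varphi_{sr}|\le19\eta\,\zeta^2\sup|\zeta'| .$$
The determinant is then at least $\eta\zeta^4(1-361\eta\sup|\zeta'|^2)\ge0$.

*The value of $\delta$.* Let $x\in X^*$ and $F(z)\le F(x)$. Both points minimize the same convex combination of $f_1$ and $f_2$. Since $\varphi-s^2/2$ is convex, they have the same first coordinate $s$.

If $s\ne0$, then $\varphi(s,\cdot)$ is strictly convex and $z=x$. If $s=0$, both points lie in $\{0\}\times[0,1]$. On this segment $\nabla\varphi=0$ and $F=0$. Hence $\delta=1$.

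*The first coordinate is preserved.* Let $|s|\le\frac12$, $x=(s,r)$ and $y=(s,\tilde r)$. Up to a constant, $\phi_\ell(z;x,y)$ equals
$$\varphi_s(y)(z_1-s)+2|z_1-s|+\varphi_r(y)(z_2-\tilde r)+\frac\ell2\|z-y\|^2 .$$
Since $|\varphi_s(y)|\le2$, its minimizer is $(s,\tilde r-\varphi_r(y)/\ell)$. So the run from $(s,1)$ is $x^k=(s,r_k)$, where $r_k$ is generated by the scalar accelerated method for $\varphi(s,\cdot)$.

*The second coordinate.* Put $\epsilon=\eta\zeta(s)^3$. For $0\le r\le1$,
$$\epsilon\le\varphi_r(s,r)\le\epsilon(1+2\zeta(s)). \tag{17}$$
Let $\Delta_1=1$ and $\Delta_k=\frac{k+\alpha-1}{\alpha+1}$ for $k\ge2$. Then $\Delta_{k+1}=\beta_k\Delta_k+1$, and
$$S_N:=\sum_{k=1}^N\Delta_k\sim\frac{N^2}{2(\alpha+1)} .$$
Suppose that $\epsilon(1+2\zeta)S_N\le\ell$. Induction on $k\le N$, using (17), shows that the second coordinate of $y^k$ lies in $[0,1]$ and that
$$\epsilon\Delta_k\le\ell(r_{k-1}-r_k)\le\epsilon(1+2\zeta)\Delta_k .$$

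For $\theta\in[\frac14,\frac34]$ and large $N$, take
$$s=s_N(\theta):=\sqrt3\,\Big(\log\frac{\eta S_N}{\theta\ell}\Big)^{-1/2}.$$
Then $\epsilon S_N=\theta\ell$ and $\zeta(s)\to0$, so $r_N=1-\theta+o(1)$. Comparison with the point $(s,0)$ gives, uniformly in $\theta$,
$$N^2u_0(x^N)\ge N^2\epsilon\,r_N=2(\alpha+1)\ell\,\theta(1-\theta)+o(1).$$

The choice $\theta=\frac12$, together with Theorem 1, proves (i). For (ii), note that $2\theta(1-\theta)\ge\frac38$ on $[\frac14,\frac34]$, and that $s_N(\frac34)-s_N(\frac14)$ has order $(\log N)^{-3/2}$. ∎

Thus $O((\log k)^{3/2})$ random starting points on $\Gamma$ already produce an error of order $1/k^2$ at iteration $k$ with probability at least $\frac12$. By Theorem 3, the example has the least possible $m$ and $n$, and $C^\infty$ cannot be replaced by real analytic.

Objectives that are affine along the iterates are the conjectured worst case for the scalar fast gradient method at a prescribed horizon [16]. There the objective changes with the horizon. In (16) only the starting point does.

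**Remark 2.** The extra hypothesis in Theorem 2(ii) cannot be dropped for $m=3$. Restrict (16) to
$$\Omega=\{(s,r):\ 0\le s\le\tfrac14,\ \tfrac12\le r\le\tfrac34+s\}$$
by indicator functions, and add the objective with $f_3=0$ and $g_3=\max\{r-\frac34,0\}$. Then $u_0=0$ wherever $r\le\frac34$.

At each point of $\Omega$, some convex combination of $\nabla f_1$ and $\nabla f_2$ equals $(0,\varphi_r)$. By (17), $u^\rho\le3\epsilon\rho$ and $u_0\le\frac32\epsilon$. For small $s>0$, comparison with $(s,\frac12)$ gives $u_0(s,\frac34+s)\ge\epsilon/4$. So (Loc) fails.

Now let $x=(s,r)\in\Omega$ and $y=(s,\tilde r)$ with $0\le\tilde r\le r$. If we keep only the constraint $z_2\ge\frac12$, the minimizer of the subproblem has $z_1=s$ and $z_2\le\max\{\tilde r,\frac12\}$. It lies in $\Omega$, so it equals $p_\ell(x,y)$. If $z_2>\frac34$, all three models have slope at least $\epsilon$ in $z_2$ there, and so $z_2\le\tilde r-\epsilon/\ell$.

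By induction, every run has constant $s$ and nonincreasing $r_k$, and $r_k>\frac34$ implies $\epsilon S_k\le\ell s$. Hence either $u_0(x^k)=0$, or $u_0(x^k)\le\frac32\ell s/S_k$ with $\eta\zeta(s)^3\le\ell/S_k$. The last inequality forces $s\to0$ as $k\to\infty$. Therefore $W_k=o(1/k^2)$.

## 7 Conclusions

For $\alpha>3$, the rate $o(1/k^2)$ of single runs does not pass to the computed Pareto front. The sharp general estimate is $W_k\le\big(\frac{\alpha+1}2\ell\delta^2+o(1)\big)/k^2$, and one smooth biobjective problem in the plane attains it. The front converges at the rate $o(1/k^2)$ under (Loc), and for two objectives only under (Loc).

We have not found an exact criterion for $m\ge3$ when a tied point is already weakly Pareto optimal for fewer objectives. Remark 2 shows that it must differ from (Loc). We have also not treated the inexact algorithm of [20].
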